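# The Matrix–Vector Complexity of the Lasso Path and Its Application to Safe Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso is rarely solved for a single regularization parameter. Warm starts and safe screening rules reuse work across parameters, but the largest possible saving has not been known. We determine it, up to logarithmic factors, when cost is the number of products with the design matrix and its transpose. Consider normalized high dimensional data, relative accuracy $\varepsilon$, and parameters no smaller than $\lambda_0$. Then $K\le\varepsilon^{-1/2}$ solutions cost $\tilde\Theta\big((K^2/(\lambda_0^2\varepsilon))^{1/3}\big)$ products in the worst case, and the whole path costs $\tilde\Theta\big((\lambda_0\varepsilon)^{-2/3}\big)$. Thus $K$ solutions cost $K^{2/3}$ times as much as one.

The upper bound is attained by an approach we call "Supro" (superposed probing). It needs no assumption on conditioning or sparsity, and it yields a safe screening rule for every parameter at once. The lower bound holds for all adaptive randomized algorithms.

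## 1 Introduction

Given a design matrix $X\in\mathbb R^{n\times p}$ with columns (features) $x_1,\dots,x_p$ and a response $y\in\mathbb R^n$, the Lasso [17] is
$$
P^*_\lambda=\min_\beta P_\lambda(\beta),\qquad P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1}
$$
Model selection requires solutions for many values of $\lambda$. The exact path can be followed by LARS [2], but it may have exponentially many pieces [11]. Most software therefore uses a grid and starts each solve from the preceding solution [5].

Screening carries more information from one parameter to the next. The strong rule [18] guesses which features will be inactive. SAFE [3], DPP [19] and the Sasvi rule of Liu, Zhao, Wang and Ye [10] certify that features are inactive. All these techniques rest on the premise that a path is cheaper than its points computed separately. This raises a basic question: *how much cheaper can it be made, by any method?*

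We answer this question in the matrix–vector model. The algorithm knows $y$, and the data are normalized so that
$$
\|y\|=1,\qquad \|x_j\|\le1\quad\text{for all }j. \tag{2}
$$
A **product** is one evaluation of $Xv$ or $X^Tu$ at a vector of the algorithm's choice. Products may be adaptive and randomized. Arithmetic is exact, and other computation is not charged.

A vector $\beta$ is an **$\varepsilon$-solution** at $\lambda$ if $P_\lambda(\beta)\le(1+\varepsilon)P^*_\lambda$. An algorithm computes an **$\varepsilon$-path** on $[\lambda_0,1]$ if, after its last product, it can supply an $\varepsilon$-solution at every $\lambda$ in that interval. For $\lambda\ge1$ the solution is zero.

The following table gives numbers of products, without logarithmic factors.

| Approach | One parameter | $K\le\varepsilon^{-1/2}$ parameters | Whole path |
|---|---|---|---|
| Accelerated gradient [14] at each grid point | $\lambda_0^{-1}\varepsilon^{-1/2}$ | $K\lambda_0^{-1}\varepsilon^{-1/2}$ | $\lambda_0^{-1}\varepsilon^{-1}$ |
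| The rate $1/T^3$ (see [8, 15]) at each grid point | $\lambda_0^{-2/3}\varepsilon^{-1/3}$ | $K\lambda_0^{-2/3}\varepsilon^{-1/3}$ | $\lambda_0^{-2/3}\varepsilon^{-5/6}$ |
| **Upper and lower bounds in this paper** | $\lambda_0^{-2/3}\varepsilon^{-1/3}$ | $K^{2/3}\lambda_0^{-2/3}\varepsilon^{-1/3}$ | $\lambda_0^{-2/3}\varepsilon^{-2/3}$ |

Sharing work across parameters therefore improves the worst-case cost by a factor $K^{1/3}$, even against an optimal solver for one parameter. No warm start, screening rule or other device improves it by more.

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. Square roots of vectors are taken entrywise, and $\mathbf e_i$ is a coordinate vector. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of $p$ and of the displayed parameters. Throughout, $0<\varepsilon\le 1$ and $0<\lambda_0\le1$.

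## 2 The Proposed Supro

Supro starts from a simple observation. Call a subspace $U\ni y$ **known** if $X^Tu$ has been computed for an orthonormal basis of $U$. Then $\Pi_UX$ is available explicitly, so the Lasso with design $\Pi_UX$ can be solved for every $\lambda$ without further products. Adding a vector to $U$ costs at most one product. The task is to build one small subspace that serves the whole path.

### 2.1 The Dual Problem and the Projected Lasso

The dual of (1) maximizes $D(r)=\langle y,r\rangle-\frac12\|r\|^2$ subject to $\|X^Tr\|_\infty\le\lambda$. Its solution is $r^*_\lambda=y-X\beta^*_\lambda$, and the dual variable of [10] is $r/\lambda$. Expanding the square gives, for all $\beta$ and $r$,
$$
P_\lambda(\beta)-D(r)=\tfrac12\|y-X\beta-r\|^2+\sum_j\big(\lambda|\beta_j|-\beta_j\langle x_j,r\rangle\big). \tag{3}
$$
When $r$ is feasible, every term on the right is nonnegative. We call $(\beta,r)$ an **$\varepsilon$-pair** at $\lambda$ if $r$ is feasible and $P_\lambda(\beta)-D(r)\le\varepsilon P^*_\lambda$. In that case $\beta$ is an $\varepsilon$-solution.

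For a known subspace $U$, let
$$
L_\lambda(U)=\min_\beta\ \tfrac12\|y-\Pi_UX\beta\|^2+\lambda\|\beta\|_1. \tag{4}
$$
Let $L^A_\lambda(U)$ be the same minimum over $\|\beta\|_1\le A$. Since $y\in U$, the objective in (4) is nondecreasing in $U$ and is at most $P_\lambda(\beta)$.

The optimal residual $r$ of (4) lies in $U$, so $X^Tr=(\Pi_UX)^Tr$. Hence $r$ is feasible for the original dual, $X^Tr$ is available, and
$$
D(r)=L_\lambda(U),\qquad \|r\|^2\le 2P^*_\lambda. \tag{5}
$$

### 2.2 Subspace Construction

Fix parameters $\lambda_1,\dots,\lambda_K$ and a radius $A>0$. We say that index $i$ is **$G$-certified** if we hold $\hat\beta_i$ and $X\hat\beta_i$ with
$$
\|\hat\beta_i\|_1\le A,\qquad P_{\lambda_i}(\hat\beta_i)-L^A_{\lambda_i}(U)\le G.
$$
This condition can be checked without products, and it persists when $U$ grows.

To keep the projected solutions from moving too fast, we add an entropy term. For a probability vector $w=(w^+,w^-)\in\mathbb R^{2p}$, put
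$$
\beta(w)=A(w^+-w^-),\qquad h(w)=\sum_jw_j\ln(2pw_j),\qquad \ell=\ln(2p).
$$
Then $\beta(w)$ ranges over the $\ell_1$ ball of radius $A$, and $0\le h\le\ell$. With $\mu=G/(4\ell)$, define
$$
F_{i,U}(w)=\tfrac12\|y-\Pi_UX\beta(w)\|^2+\lambda_i\|\beta(w)\|_1+\mu h(w). \tag{6}
$$
Let $\beta_i(U)$ be $\beta(w)$ at the minimizer of (6).

A **stage** takes a set $I$ of $k$ indices that are all $G$-certified. Let $Q\ge400$ be the least integer with
$$
kGQ^3\ge2\cdot10^7A^2\ell^2J^2,\qquad\text{where } J=1+\lfloor\log_2(Q(k+1))\rfloor. \tag{7}
$$
The stage runs $Q$ rounds, each consisting of two parts.

1. **Probe, $k$ times.** Draw independent uniform signs $\sigma_i$. Compute $X\sum_{i\in I}\sigma_i\beta_i(U)$ and add it to $U$.
2. **Flush.** Choose one of these $k$ probes uniformly at random, and let $\tilde U$ be the subspace just before it. Compute $X\beta_i(\tilde U)$ for all $i\in I$ and add these vectors to $U$. Record the error matrix whose columns are $X\beta_i(\tilde U)-\Pi_{\tilde U}X\beta_i(\tilde U)$.

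At the end, keep the $\lceil Q/2\rceil$ rounds whose error matrices have the smallest Frobenius norms. Let $\bar\beta_i$ be the average of $\beta_i(\tilde U)$ over these rounds. Replace $\hat\beta_i$ by $\bar\beta_i$ if this lowers the objective.

**Theorem 1.** *A stage uses at most $4kQ=\tilde O\big(k+(k^2A^2/G)^{1/3}\big)$ products. With probability at least $1/2$, at least half of the indices in $I$ are $G/2$-certified when it ends.*

The proof is in Supplement A. The saving arises as follows. A probe adds only one direction, but its new component measures the error of all $k$ problems together. These directions are orthogonal, so each feature has a bounded total squared correlation with them. Combined with the stability of (6), this bounds a typical error matrix by about $A/Q$.

Flushing makes the errors of different rounds orthogonal. Their average thus has squared norm about $A^2/Q^3$, shared among $k$ problems. With $T\approx kQ$ products, this is $k^2A^2/T^3$ per problem.

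### 2.3 Upper Bound for the Path

Repeated stages give our first main result.

**Theorem 2.** *For every $X$ and $y$ satisfying (2), Supro achieves the following. Its output is always correct, and the bounds are on the expected number of products.*

*1) For any $\lambda_1,\dots,\lambda_K\in[\lambda_0,1]$, it computes $\varepsilon$-pairs at all these parameters with*
$$
\tilde O\Big(K+\Big(\frac{K^2}{\lambda_0^2\varepsilon}\Big)^{1/3}\Big)\ \text{products}.
$$

*2) It computes $\varepsilon$-pairs $(\beta_\lambda,r_\lambda)$ for all $\lambda\in[\lambda_0,1]$ with*
$$
\tilde O\big((\lambda_0\varepsilon)^{-2/3}\big)\ \text{products}.
$$
*The vectors $X\beta_\lambda$ and $X^Tr_\lambda$ are available without further products.*

Inserting these pairs into the Gap Safe test [4] screens the entire path.

**Corollary 3.** *For any $\lambda\in[\lambda_0,1]$, discard feature $j$ if*
$$
|\langle x_j,r_\lambda\rangle|+\sqrt{2\big(P_\lambda(\beta_\lambda)-D(r_\lambda)\big)}<\lambda. \tag{8}
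$$
*This test needs no further products. A discarded feature has coefficient zero in every exact solution at $\lambda$. Every feature with $|\langle x_j,r^*_\lambda\rangle|<\lambda-2\sqrt\varepsilon$ is discarded.*

Both statements are proved in Supplement B.

## 3 Comparison with Existing Approaches

### 3.1 Comparison with Approximate Path Following

Mairal and Yu [11] showed that $O(\varepsilon^{-1/2}\log(1/\lambda_0))$ pieces suffice for an $\varepsilon$-path. Giesen et al. [6] and Ndiaye et al. [13] studied optimal grid sizes for broader classes of problems. We use their device of rescaling a dual point to cover the interval between grid points.

Those results count the problems to be solved, whereas Theorem 2 bounds the total work of solving them. Faster homotopy guarantees are known under restricted eigenvalue conditions [20], which we do not assume. To our knowledge, no previous bound for arbitrary designs was sublinear in $K$ relative to the optimal cost of one solution.

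### 3.2 Comparison with Sequential Screening

Sasvi [10] compares the variational inequalities at two parameters, and obtains SAFE and DPP as relaxations. It takes the solution at the previous parameter as given. Our analysis also rests on a variational inequality (Lemma 7), but it compares two subspaces at the same parameter. Corollary 3 includes the cost of all the solutions that the screening rule uses.

The order of computation also differs. Sequential methods finish one parameter before starting the next, while Supro advances all parameters in each probe.

### 3.3 Comparison with Fast Methods for One Problem

Ouyang [15] obtained the rate $1/T^3$ for a convex quadratic over an $\ell_1$ ball. Karmarkar, O'Carroll and Sidford [8] obtained the corresponding $\tilde O(\varepsilon^{-2/3})$ product bound for matrix games, matching a lower bound of Kornowski and Shamir [9]. Their accuracy is measured in a norm rather than a squared norm, so their exponent corresponds to our $1/3$ for one parameter. We claim no new exponent for $K=1$.

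From [8] we take the idea of charging revealed directions to a weighted Frobenius norm while entropy controls the weights. Random superposition of right-hand sides is an established technique in inverse problems [7]. Our contribution is the combination of probes and flushes that gives $K^{2/3}$, together with the matching lower bound on a single Lasso path.

## 4 Optimality of Supro

We first show that a Gaussian matrix hides a whole family of null vectors. Let $Z:\mathbb R^d\to\mathbb R^K$ extract the first $K$ coordinates.

**Theorem 4.** *There is an absolute constant $\eta>0$ with the following property. Let $d\ge16K$, and let $W\in\mathbb R^{(d-3K)\times d}$ have independent $N(0,1/d)$ entries. Suppose that a randomized algorithm makes at most $d/4$ products with $W$ or $W^T$, and outputs $v_i\in\mathbb R^d$ and $c_i\in\mathbb R^K$ for $1\le i\le K$. Then the event*
$$
\|c_i-\mathbf e_i\|_1\le\tfrac12\quad\text{and}\quad\|Zv_i-c_i\|^2+\|Wv_i\|^2\le\eta K/d\qquad\text{for all }i \tag{9}
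$$
*has probability at most $1/4$.*

The proof is in Supplement C. It uses the rotational invariance that also underlies the lower bounds for regression and eigenvectors in [1, 16].

Next, we place these $K$ tasks on one Lasso path. We add $K$ selector features, arranged so that only the $i$-th is active at $\lambda_i$. Its presence forces the other coefficients to solve the $i$-th task in (9). This gives our second main result.

**Theorem 5.** *There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let $\lambda_0\le1/12$ and $\varepsilon K^2\le\kappa_0$. Let $\lambda_1,\dots,\lambda_K\in[\lambda_0,2\lambda_0]$ have pairwise distances at least $\lambda_0/(2K)$. Put*
$$
d=\Big\lfloor\kappa_1\Big(\frac{K^2}{\lambda_0^2\varepsilon}\Big)^{1/3}\Big\rfloor,
$$
*and let $n,p\ge3d$. Suppose that a randomized algorithm, on every input satisfying (2), returns $\varepsilon$-solutions at all $K$ parameters with probability at least $1/2$. Then it uses more than $d/4$ products in the worst case.*

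**Corollary 6.** *Let $\lambda_0\le1/12$, let $\varepsilon\le\kappa_0$, and let $n$ and $p$ be at least a sufficiently large constant times $(\lambda_0\varepsilon)^{-2/3}$. Computing an $\varepsilon$-path on $[\lambda_0,1]$ requires $\Omega\big((\lambda_0\varepsilon)^{-2/3}\big)$ products. Moreover, on some inputs every $\varepsilon$-path that is piecewise linear in $\lambda$ has $\Omega(\varepsilon^{-1/2})$ pieces.*

Both statements are proved in Supplement D. The dimension requirement has the smallest possible order, since $\min(n,p)$ products reveal $X$.

In the hard instance, all $2d$ features that involve $W$ are active in some solution at every $\lambda_i$. Safe screening therefore cannot remove any of them to make the products cheaper.

## 5 Conclusion

We have determined the worst-case number of matrix–vector products needed for a Lasso path, up to logarithmic factors. The cost of $K$ solutions grows as $K^{2/3}$ until $K$ reaches about $\varepsilon^{-1/2}$. At that point the whole path, with dual certificates and a safe screening rule, is available.

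These results concern the number of products. We have not optimized the constants or the cost of solving the projected problems, and we make no claim about running time against methods that access individual entries of $X$. The proof also uses the quadratic loss, and the corresponding question for sparse logistic regression remains open.

# Supplementary Material

## A Proof of Theorem 1

We first prove two lemmas about a fixed index $i\in I$, which we omit from the notation.

**Lemma 7.** *Let $y\in U\subseteq U'$. Let $w$ and $w'$ minimize $F_U$ and $F_{U'}$, with minimum values $V$ and $V'$. Put $\rho=y-\Pi_UX\beta(w)$ and $\rho'=y-\Pi_{U'}X\beta(w')$. Then*
$$
\tfrac12\|\rho'-\rho\|^2+\mu\|\sqrt{w'}-\sqrt w\|^2\le V'-V. \tag{10}
$$

**Proof** The entries of $w$ are positive, because the entropy has infinite slope at the boundary and the other terms of (6) are Lipschitz. The variational inequality at $w$ bounds $F_U(w')-F_U(w)$ below by the Bregman divergence of the differentiable part of $F_U$. Thus
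$$
F_U(w')-F_U(w)\ge\tfrac12\|\Pi_UX(\beta(w')-\beta(w))\|^2+\mu\,\mathrm{KL}(w'\|w).
$$
Since $y\in U$, we also have
$$
F_{U'}(w')-F_U(w')=\tfrac12\|(\Pi_{U'}-\Pi_U)X\beta(w')\|^2.
$$
The two vectors inside these norms are orthogonal and sum to $\rho-\rho'$. Add the two relations and use $\mathrm{KL}(w'\|w)\ge\|\sqrt{w'}-\sqrt w\|^2$. $\square$

Count each probe and each flush as one step, and let $N=Q(k+1)$. The stage produces subspaces $U_0\subseteq\dots\subseteq U_N$. Write $w_t,\beta_t,\rho_t,V_t$ for the corresponding quantities. We have
$$
L^A_\lambda(U_t)\le V_t\le L^A_\lambda(U_t)+G/4. \tag{11}
$$
The initial certificate gives $L^A_\lambda(U_N)\le P_\lambda(\hat\beta)\le L^A_\lambda(U_0)+G$. Therefore
$$
V_N-V_0\le5G/4=5\ell\mu. \tag{12}
$$

**Lemma 8.** *Let $\bar w_j=\max_{0\le t\le N}w_{t,j}$. Then $\|\sqrt{\bar w}\|\le2J\sqrt{5\ell}$.*

**Proof** We use the dyadic argument of Rademacher and Menshov. For $0\le s<J$, define the nonnegative vector $g_s$ by
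$$
g_{s,j}^2=\sum_{a\ge0:\ (a+1)2^s\le N}\big(\sqrt{w_{(a+1)2^s,j}}-\sqrt{w_{a2^s,j}}\big)^2.
$$
Applying (10) to each interval and telescoping gives $\|g_s\|^2\le5\ell$ by (12).

Every interval $[0,t]$ with $t\le N$ splits into dyadic intervals, with at most one of each length. Hence $\sqrt{\bar w}\le\sqrt{w_0}+\sum_sg_s$ entrywise. It follows that $\|\sqrt{\bar w}\|\le1+J\sqrt{5\ell}\le2J\sqrt{5\ell}$. $\square$

We now prove Theorem 1. A round uses at most $2k$ products for its probes and $2k$ for its flush. The stated cost then follows from (7).

**Step 1: the total length of the probes.** Let $E_t$ be the matrix with columns
$$
e_{t,i}=X\beta_{t,i}-\Pi_{U_t}X\beta_{t,i}.
$$
Suppose that the step from $U_t$ to $U_{t+1}$ is a probe with signs $\sigma_t$. Its new component is $z_t=E_t\sigma_t$. Put $u_t=z_t/\|z_t\|$, or $u_t=0$ if $z_t=0$. The nonzero vectors $u_t$ are orthonormal.

We have $u_t\in U_{t+1}$ and $u_t\perp U_t$, while $y$ and $\rho_{t,i}$ lie in $U_t$. So $\langle u_t,X\beta_{t+1,i}\rangle=\langle u_t,\rho_{t,i}-\rho_{t+1,i}\rangle$, and
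$$
\|z_t\|=\sum_i\sigma_{t,i}\langle u_t,X\beta_{t,i}\rangle\le\sum_i\Big(|\langle u_t,X(\beta_{t,i}-\beta_{t+1,i})\rangle|+\|\rho_{t,i}-\rho_{t+1,i}\|\Big). \tag{13}
$$

Fix $i$ and sum over the $kQ$ probes. Let $\tilde x_1,\dots,\tilde x_{2p}$ be the columns of $[X,-X]$. We use the inequality
$$
|w_{t,j}-w_{t+1,j}|\le2\sqrt{\bar w_j}\,|\sqrt{w_{t,j}}-\sqrt{w_{t+1,j}}|.
$$
By Cauchy–Schwarz, the first terms of (13) sum to at most
$$
2A\Big(\sum_j\bar w_j\sum_t\langle u_t,\tilde x_j\rangle^2\Big)^{1/2}\Big(\sum_t\|\sqrt{w_t}-\sqrt{w_{t+1}}\|^2\Big)^{1/2}.
$$
Bessel's inequality gives $\sum_t\langle u_t,\tilde x_j\rangle^2\le1$. By Lemma 8, (10) and (12), the last display is at most $20AJ\ell$.

By Cauchy–Schwarz, (10) and (12), the second terms of (13) sum to at most $\sqrt{5kQG/2}$. Thus, for every outcome of the random choices,
$$
\sum_t\|z_t\|\le kB,\qquad\text{where } B=20AJ\ell+\sqrt{5kQG/2}. \tag{14}
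$$

**Step 2: the averaged error.** Conditionally on the history before a probe,
$$
\mathbb E\|z_t\|^2=\|E_t\|_F^2,\qquad \mathbb E\|z_t\|^4\le3\|E_t\|_F^4.
$$
Hölder's inequality then gives $\mathbb E\|z_t\|\ge\|E_t\|_F/\sqrt3$.

Each flush picks one of its $k$ probes uniformly. By (14), the Frobenius norms of the $Q$ recorded matrices therefore have expected sum at most $\sqrt3B$. With probability at least $1/2$ the sum is at most $2\sqrt3B$. On this event, each kept matrix has norm at most $4\sqrt3B/Q$.

After a flush, the columns of its recorded matrix belong to $U$. They are therefore orthogonal to the columns of every matrix recorded later. So the average $\bar E$ of the kept matrices satisfies
$$
\|\bar E\|_F^2\le\frac{96B^2}{Q^3}\le\frac{76800A^2J^2\ell^2}{Q^3}+\frac{480kG}{Q^2}\le\frac{kG}{100},
$$
where the last step uses (7) and $Q\ge400$. Hence at least half of its columns satisfy $\|\bar e_i\|^2\le G/50$.

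**Step 3: the new certificate.** Fix such an index and omit it from the notation. Let $\bar\rho$ be the average of $\rho_t$ over the kept times, so that $y-X\bar\beta=\bar\rho-\bar e$. By convexity, $h\ge0$ and $V_t\le V_N$,
$$
\tfrac12\|\bar\rho\|^2+\lambda\|\bar\beta\|_1\le V_N.
$$
Moreover, $\bar e$ is orthogonal to $\rho_0\in U_0$, and $\|\bar\rho-\rho_0\|\le\sqrt{5G/2}$ by (10) and (12). Using (11), we conclude that
$$
P_\lambda(\bar\beta)-L^A_\lambda(U_N)\le\frac G4+\sqrt{\frac{5G}2}\,\|\bar e\|+\frac12\|\bar e\|^2\le\Big(\frac14+\frac1{\sqrt{20}}+\frac1{100}\Big)G<\frac G2.
$$
Finally, $\|\bar\beta\|_1\le A$, and $X\bar\beta$ is an average of products computed in the flushes. $\square$

## B Proofs of Theorem 2 and Corollary 3

**Part 1.** Start with $U=\operatorname{span}(y)$, and fix $A$ and a target $\delta>0$. With $\hat\beta_i=0$, every index is $\frac12$-certified.

Suppose that all indices are $G$-certified. Run stages on those not yet $G/2$-certified until none remain. By Theorem 1, this takes at most $2(1+\log_2K)$ stages in expectation. Repeat for $G=\frac12,\frac14,\dots$ until all indices are $\delta$-certified. The expected number of products is
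$$
\tilde O\big(K+(K^2A^2/\delta)^{1/3}\big). \tag{15}
$$

For $\lambda\le1$ the point $\lambda y$ is dual feasible, so $\lambda/2\le P^*_\lambda\le1/2$. Run the preceding procedure once for each power of two $\omega\in[\lambda_0/2,1/2]$, with
$$
A=\omega/\lambda_0,\qquad\delta=\varepsilon\omega/2.
$$
Keep enlarging the same subspace, and retain for each $i$ the vector with the smallest objective.

For each $i$, some $\omega$ satisfies $P^*_{\lambda_i}\le\omega<2P^*_{\lambda_i}$. In that run, every minimizer of (4) at $\lambda_i$ has $\ell_1$ norm at most $P^*_{\lambda_i}/\lambda_i\le A$. Hence $L^A_{\lambda_i}=L_{\lambda_i}$, and at the end
$$
P_{\lambda_i}(\hat\beta_i)-L_{\lambda_i}(U)\le\varepsilon\omega/2\le\varepsilon P^*_{\lambda_i}.
$$
By (5), $\hat\beta_i$ and the projected residual $r_i$ form an $\varepsilon$-pair. Since $A^2/\delta\le1/(\lambda_0^2\varepsilon)$ in every run, (15) gives the claimed cost.

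**Part 2.** Apply Part 1, with accuracy $\varepsilon/4$, to the values $\lambda_i=\lambda_0(1+\sqrt\varepsilon/2)^{i-1}$ that lie in $[\lambda_0,1]$. Their number is $\tilde O(\varepsilon^{-1/2})$, which gives the stated cost.

Every $\lambda\in[\lambda_0,1]$ equals $s\lambda_i$ for some $i$ and some $1\le s\le1+\sqrt\varepsilon/2$. Put $(\beta_\lambda,r_\lambda)=(\hat\beta_i,sr_i)$. The point $sr_i$ is feasible at $\lambda$. In (3), the sum over $j$ is multiplied by $s\le2$, and the squared term is at most $\|y-X\hat\beta_i-r_i\|^2+(s-1)^2\|r_i\|^2$. With (5), this gives
$$
P_\lambda(\hat\beta_i)-D(sr_i)\le2\cdot\frac\varepsilon4P^*_{\lambda_i}+\frac\varepsilon4\cdot2P^*_{\lambda_i}\le\varepsilon P^*_\lambda.\qquad\square
$$

**Corollary 3.** Let $g=P_\lambda(\beta_\lambda)-D(r_\lambda)$, so that $g\le\varepsilon/2$. Applying (3) to an exact solution and $r_\lambda$ gives
$$
\|r^*_\lambda-r_\lambda\|\le\sqrt{2g}\le\sqrt\varepsilon.
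$$
If (8) holds, then $|\langle x_j,r^*_\lambda\rangle|<\lambda$. At an optimal pair every term of (3) vanishes, so $\beta^*_j=0$ in every solution. Conversely, the left side of (8) is at most $|\langle x_j,r^*_\lambda\rangle|+2\sqrt\varepsilon$. $\square$

## C Proof of Theorem 4

We use two standard Wishart facts [12, Section 3.2]. Let $\Gamma$ be a $\nu\times q$ standard Gaussian matrix with $\nu\ge q$.

- The determinant $\det(\Gamma^T\Gamma)$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-q+1}$.
- For a fixed unit vector $a$, the quantity $a^T(\Gamma^T\Gamma)^{-1}a$ is distributed as $1/\chi^2_{\nu-q+1}$.

We also use the moments
$$
\mathbb E\,e^{\chi^2_\nu/4}=2^{\nu/2},\qquad\mathbb E\,(\chi^2_\nu)^{-K}=\prod_{l=1}^K(\nu-2l)^{-1}\quad(\nu>2K). \tag{16}
$$

The proof compares $W$ with a taller matrix $W'$, for which vectors satisfying (9) are very unlikely to exist. Put $m=d-3K$ and $m'=d+3K$. Let $W'\in\mathbb R^{m'\times d}$ have independent $N(0,1/d)$ entries.

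**Step 1: the law of the transcript.** Append $Wv_1,\dots,Wv_K$ to the algorithm's products, so that (9) is determined by the transcript. After each product with $W$, also reveal $W^T$ applied to the answer.

At any time, the algorithm then knows $W$ on a subspace $\mathcal V\subseteq\mathbb R^d$ and $W^T$ on a subspace $\mathcal U\subseteq\mathbb R^m$. Between its products we have $W\mathcal V\subseteq\mathcal U$. Both subspaces have dimension at most $d/4+K$. By linearity, we may assume that each query is a unit vector orthogonal to the corresponding subspace.

Conditionally on the history, the block of $W$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ has independent $N(0,1/d)$ entries in orthonormal bases determined by that history. This follows by induction from rotational invariance, because each query reveals one row or one column of the block. The answers therefore have the following conditional laws.

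- For a query $W^Tu$, the component in $\mathcal V$ is already determined. The remaining component is $N(0,I/d)$ on $\mathcal V^\perp$.
- For a query $Wv$, the component in $\mathcal U$ is already determined. The remaining component has a uniform direction in $\mathcal U^\perp$ and an independent squared length $\chi^2_a/d$, where $a=m-\dim\mathcal U\ge d/2$.

Call the resulting law of the transcript $\mathbb P$.

**Step 2: a simulated transcript.** We now answer the same algorithm using $W'$. Maintain a subspace $\mathcal U'\subseteq\mathbb R^{m'}$ and a linear isometry $R$ from $\mathcal U'$ onto $\mathcal U$.

- For a query $W^Tu$ with $u\perp\mathcal U$, choose a unit vector $u'\perp\mathcal U'$ determined by the past. Set $Ru'=u$ and answer $W'^Tu'$.
- For a query $Wv$, let $u'$ be the normalized component of $W'v$ orthogonal to $\mathcal U'$. Extend $R$ by sending $u'$ to an independent uniform unit vector in $\mathcal U^\perp$, and answer $RW'v$. The accompanying transposed product is computed from $W'^Tu'$.

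Call this law $\mathbb P'$. The argument of Step 1 applies to $W'$. It shows that the conditional laws of the answers are unchanged, except that $\chi^2_a$ becomes $\chi^2_{a+6K}$. Also, the answer attributed to any $v\in\mathcal V$ has norm $\|W'v\|$.

Let $\phi$ be the logarithm of the gamma function. Since $\phi''(x)\le2/x$ for $x\ge1$,
$$
\mathrm{KL}(\chi^2_a\|\chi^2_{a+6K})=\phi(\tfrac a2+3K)-\phi(\tfrac a2)-3K\phi'(\tfrac a2)\le\frac{18K^2}a\le\frac{36K^2}d.
$$
There are at most $d/4+K\le5d/16$ products with $W$. The chain rule gives
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le12K^2. \tag{17}
$$

**Step 3: success is rare under $\mathbb P'$.** Write $W'=[W_1',W_2']$, where $W_1'$ has $K$ columns. Let $S$ be the Gram matrix of the columns of $W_1'$ after projection onto the orthogonal complement of the range of $W_2'$. That complement has dimension $4K$. So $dS$ is distributed as $\Gamma^T\Gamma$ with $\Gamma$ of size $4K\times K$. For all $v$ and $c$,
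$$
\|Zv-c\|^2+\|W'v\|^2\ge\min_z\big(\|z-c\|^2+z^TSz\big)=c^T(I+S^{-1})^{-1}c. \tag{18}
$$

Let $\vartheta=e^{-60}$. Each chi-square factor of $\det(dS)$ has more than $3K$ degrees of freedom, so (16) gives $\mathbb E\det(dS)^{-K}\le K^{-K^2}$. Also, $\operatorname{tr}(dS)$ is distributed as $\chi^2_{4K^2}$. By Markov's inequality,
$$
\Pr\big[\det(dS)\le(\vartheta K)^K\big]\le e^{-60K^2},\qquad\Pr\big[\operatorname{tr}(dS)\ge250K^2\big]\le e^{-60K^2}.
$$
Outside these two events,
$$
\det(S)^{1/K}\ge\frac{\vartheta K}d,\qquad\det(I+S)^{1/K}\le1+\frac{\operatorname{tr}S}K\le17.
$$

Suppose that $\|c_i-\mathbf e_i\|_1\le1/2$ for all $i$, and let $C=[c_1,\dots,c_K]$. By Gershgorin's theorem, every eigenvalue of $C$ has modulus at least $1/2$. The arithmetic–geometric mean inequality then gives
$$
\frac1K\sum_ic_i^T(I+S^{-1})^{-1}c_i\ge\Big(\frac{\det(C)^2\det S}{\det(I+S)}\Big)^{1/K}\ge\frac{\vartheta K}{68d}.
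$$
Take $\eta=\vartheta/70$, and let $\mathcal E$ be the event (9). By (18),
$$
\mathbb P'(\mathcal E)\le2e^{-60K^2}\le e^{-59K^2}.
$$

Finally, apply data processing to the indicator of $\mathcal E$. With (17), this gives
$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\ln2}{\ln(1/\mathbb P'(\mathcal E))}\le\frac{12K^2+\ln2}{59K^2}<\frac14.\qquad\square
$$

## D Proofs of Theorem 5 and Corollary 6

We first check that the hidden null vectors exist and have small $\ell_1$ norm. Let $W_j$ denote the $j$-th column of $W$.

**Lemma 9.** *For $W$ as in Theorem 4, the following holds with probability at least $0.98$. All columns satisfy $\|W_j\|\le2$, and there are vectors $v_1^*,\dots,v_K^*$ with*
$$
Zv_i^*=\mathbf e_i,\qquad Wv_i^*=0,\qquad\|v_i^*\|_1\le35d/\sqrt K.
$$

**Proof** By (16), the bound on the columns fails with probability at most $d\,2^{d/2}e^{-d}<0.001$.

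Let $H$ consist of the last $d-K$ columns of $W$, and set
$$
v_i^*=\big(\mathbf e_i,\ -H^T(HH^T)^{-1}W_i\big).
$$
The two equalities in the lemma hold by construction. By the second Wishart fact, $\|v_i^*\|^2=1+d\|W_i\|^2/\xi_i$, where $\xi_i$ is distributed as $\chi^2_{2K+1}$. By (16),
$$
\Pr[\xi_i\le K/300]\le\frac{(K/300)^K}{K!}\le(e/300)^K.
$$
A union bound over $i$ costs less than $0.01$. Outside these events, $\|v_i^*\|^2\le1+1200d/K\le35^2d/K$. Now use $\|v\|_1\le\sqrt d\,\|v\|$. $\square$

**The instance.** Set
$$
\kappa_1=\Big(\frac{\eta}{5\cdot10^6}\Big)^{1/3},\qquad\kappa_0=\min\{10^{-5},(\kappa_1/17)^3\}.
$$
The hypothesis $\varepsilon K^2\le\kappa_0$ ensures that $d\ge16K$.

We construct data with $\|y\|=\sqrt6$ and $\|x_j\|\le\sqrt6$, and use the parameters $\tau_i=6\lambda_i$. Dividing $X$ and $y$ by $\sqrt6$ then gives (2) and the parameters $\lambda_i$, with the same $\varepsilon$-solutions. Zero rows and columns supply any additional dimensions.

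Put $\gamma=12\lambda_0\le1$ and $b=\sqrt K/(30d)$, so that $\tau_i/\gamma\in[1/2,1]$. Define $a_i\in[0.5,0.62]$ by
$$
2+a_i-1/a_i=\tau_i/\gamma.
$$
The left side is increasing on this interval, with derivative at most $5$. The spacing of the $\lambda_i$ therefore gives
$$
|a_i-a_l|\ge\frac1{20K}\qquad(i\ne l). \tag{19}
$$

The rows form four blocks, of sizes $1$, $2$, $K$ and $d-3K$. With $q_l=\gamma(1-a_l^2,\ 2a_l)$, define
$$
\begin{aligned}
y&=\big(2;\ (1,1);\ 0;\ 0\big),\\
x_j^\pm&=\big(\gamma;\ 0;\ \pm Z\mathbf e_j;\ \pm W_j\big),&&1\le j\le d,\\
s_l&=\big(0;\ q_l;\ -b\,\mathbf e_l;\ 0\big),&&1\le l\le K.
\end{aligned}
$$
The features are the $x_j^\pm$ and the selectors $s_l$. Note that $\|q_l\|=\gamma(1+a_l^2)\in[\gamma,1.4\gamma]$.

One product with $X$ or $X^T$ can be simulated by one product with $W$ or $W^T$. From now on we work on the event of Lemma 9, where the required norm bounds hold. Write $\beta^\pm$ for the coefficients of the $x_j^\pm$, write $\alpha$ for those of the selectors, and put $v=\beta^+-\beta^-$.

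**The exact solution at $\tau_i$.** Let
$$
r_i^*=\frac{\tau_i}\gamma\Big(1;\ \frac{(1,a_i)}{1+a_i^2};\ 0;\ 0\Big),\qquad t_i=\frac{1-a_i}{\gamma a_i(1+a_i^2)}\in\Big[\frac{0.44}\gamma,\frac{0.8}\gamma\Big].
$$
Direct calculation gives
$$
\langle x_j^\pm,r_i^*\rangle=\tau_i,\qquad\langle s_l,r_i^*\rangle=\tau_i\Big(1-\frac{(a_l-a_i)^2}{1+a_i^2}\Big)\in(0,\tau_i], \tag{20}
$$
and
$$
t_iq_i+\frac{\tau_i}\gamma\cdot\frac{(1,a_i)}{1+a_i^2}=(1,1).
$$

Take $\alpha=t_i\mathbf e_i$ and $v=bt_iv_i^*$. By Lemma 9,
$$
\|v\|_1\le\frac{28}{30\gamma}<\frac{2-\tau_i/\gamma}\gamma.
$$
We can therefore choose strictly positive vectors $\beta^\pm$ with difference $v$ and total sum $(2-\tau_i/\gamma)/\gamma$.

The residual of these coefficients is $r_i^*$. By (20), $r_i^*$ is feasible and every term of (3) vanishes. So this pair is optimal.

**Consequences of $\varepsilon$-optimality.** The optimal value is at most $\|y\|^2/2=3$. For any $\varepsilon$-solution at $\tau_i$, the right side of (3) with $r=r_i^*$ is thus at most $3\varepsilon$. Its squared term gives
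$$
\|Zv-b\alpha\|^2+\|Wv\|^2\le6\varepsilon,\qquad\Big\|\sum_l\alpha_lq_l-t_iq_i\Big\|\le\sqrt{6\varepsilon}. \tag{21}
$$
Its selector terms, together with (19), (20) and $\tau_i\ge\gamma/2$, give
$$
\gamma\sum_{l\ne i}|\alpha_l|\le3360\,\varepsilon K^2\le0.034. \tag{22}
$$
Combining (22) with the second inequality of (21), we get
$$
\gamma|\alpha_i-t_i|\le\sqrt{6\varepsilon}+1.4\cdot0.034\le0.056. \tag{23}
$$

Define $c_i=\alpha/t_i$ and $v_i=v/(bt_i)$. These vectors are computed from the output without any product. By (22) and (23),
$$
\|c_i-\mathbf e_i\|_1\le\frac{0.09}{0.44}<\frac12.
$$
By (21) and the choice of $d$,
$$
\|Zv_i-c_i\|^2+\|Wv_i\|^2\le\frac{6\varepsilon}{b^2t_i^2}\le\frac{30000\,\varepsilon\gamma^2d^2}K\le\frac{\eta K}d.
$$
Thus $\varepsilon$-solutions at all $K$ parameters yield (9).

Suppose that an algorithm as in Theorem 5 uses at most $d/4$ products. Run it on this random instance, and stop it at that budget if the event of Lemma 9 fails. It achieves (9) with probability at least $0.98/2>1/4$, contradicting Theorem 4. This proves Theorem 5. $\square$

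**Corollary 6.** Take $K=\lfloor\sqrt{\kappa_0/\varepsilon}\rfloor$ and $\lambda_i=\lambda_0(1+i/K)$. An $\varepsilon$-path supplies solutions at all these values, so Theorem 5 gives the bound on products.

For the number of pieces, fix any $W$ satisfying Lemma 9. By (22) and (23), the coefficient of $s_i$ is at least $0.38/\gamma$ at $\lambda_i$. At every other grid value it has magnitude at most $0.034/\gamma$. Hence no three grid values lie in the same linear piece, and there are at least $K/2$ pieces. $\square$
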